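\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{question}{Main Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MF}{\mathcal{F}}
\newcommand{\MB}{\mathcal{B}}
\newcommand{\MK}{\mathcal{K}}
\newcommand{\MU}{\mathcal{U}}
\newcommand{\MX}{\mathcal{X}}
\newcommand{\MZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ex}{ex}

\title{Exploring and Learning with Any Linear Programming Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
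\maketitle

\begin{abstract}
Golowich, Moitra and Rohatgi showed that sparse linear Markov Decision Processes (MDPs) can be learned in polynomial time, from a number of episodes polylogarithmic in the number of features. Their algorithm is built around the Lasso. Is efficient exploration special to the Lasso? We show that it is a property of linear programming. Suppose that the rewards and Bellman backups of an MDP can be fitted by \emph{some} linear programming relaxation of size $D$ and Rademacher complexity $R/\sqrt n$. With $A$ actions and horizon $H$, we find an $\epsilon$-optimal policy in polynomial time from $\poly(R,A,H,1/\epsilon,\log D)$ episodes. We assume nothing about rank, eluder dimension or reachability.

The main tool is a geometric theorem. A symmetric polytope in $\RR^n$ with Rademacher width $W$ and an extended formulation with $m$ inequalities lies in the convex hull of the origin and $m$ efficiently computable points of norm $O(W\sqrt{\log(2nm)})$. We also show that the linear program must be opened up: given only an exact oracle for optimizing over the relaxation, learning can take exponential time.
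\end{abstract}

\section{Introduction}

An agent in a large environment has two jobs. It must \emph{predict} the value of states it has not seen, and it must \emph{explore}, steering itself to states where its predictions are poor. For the first job there is a general recipe: write down a convex relaxation of the hypothesis class, bound its Rademacher complexity, and call a solver. For the second there is no comparable recipe. Reinforcement learning (RL) algorithms for general classes typically call nonconvex optimization oracles, and polynomial-time algorithms have been found one model at a time.

\paragraph{Sparse linear MDPs.} Golowich, Moitra and Rohatgi \cite{GMRa} carried one convex relaxation over to RL. For MDPs whose transitions are $\ell_1$-bounded linear functions of $d$ known features, they explore in time polynomial in $d$ with a number of episodes polylogarithmic in $d$. They also identified an obstacle to going further. A relaxation learns improperly, so a representation with error $\epsilon$ may have dimension $1/\epsilon$ or more, and standard exploration methods multiply the error by the dimension. They called this the curse of improper representation learning and asked how to avoid it beyond sparse linear MDPs \cite[Section 1.4]{GMRa}.

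Later work showed that efficient regression does not imply efficient exploration in general \cite{GMRb,RF}. Those separations are cryptographic, and they leave open the case of the standard recipe.

\begin{question}
If the Bellman backups of an MDP can be learned by a convex relaxation, can the MDP be explored with comparable time and data?
\end{question}

The answer depends on how the relaxation is given. It is yes if the relaxation is written as a linear program (LP), and no if it is given by an optimization oracle.

\subsection{Model}

An \emph{LP relaxation of size $D$} assigns to each sample of $n$ state-action pairs a polytope of candidate prediction vectors. The polytope is described by an LP of size $(Dn)^{O(1)}$, which may use auxiliary variables and may depend arbitrarily on the sample. Each feasible prediction vector extends to a function in a fixed hypothesis class.

We assume that the mean rewards, and the backup $(x,a)\mapsto\E[V(x')\mid x,a]$ of every $V$ with values in $[-1,1]$, are feasible for such a relaxation with Rademacher complexity $R/\sqrt n$. We then call the MDP \emph{$R$-bounded} (Definition~\ref{def:mdp}). Closure under all bounded backups holds in linear MDPs \cite{JYWJ} and in the model of \cite{GMRa}. It is also the assumption of \cite{WSY,YJW}. The polytopes may have exponentially many vertices, so enumeration is not an option.

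\subsection{Main results}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
For every LP relaxation of size $D$, an $R$-bounded MDP with $A$ actions and horizon $H$ can be learned to suboptimality $\epsilon$, with probability $1-\delta$, from $\poly(R,A,H,1/\epsilon,\log(D/\delta))$ episodes. The running time is polynomial in $D$ and the number of episodes.
\end{theorem}

The $\ell_1$ ball gives the main theorem of \cite{GMRa}, up to the degree of the polynomial. Our algorithm reads the constraints of the LP and does not just optimize over it. This is necessary.

\begin{theorem}[Informal version of Theorem~\ref{thm:lb}]\label{thm:lbinformal}
There are convex classes with $R=O(\sqrt H)$ for which learning a two-action MDP takes $2^{\Omega(H)}$ steps, if the class is accessed through evaluation and exact linear optimization on arbitrary weighted data.
\end{theorem}

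\paragraph{Our techniques.} We prove that on any sample, an LP relaxation is contained in a slightly larger Lasso. There is a \emph{dictionary}, with one vector per inequality, whose convex hull contains every feasible prediction vector (Theorem~\ref{thm:dict}). We use the dictionary to build an \emph{emulator}, a finite nonnegative stand-in for the transitions. This notion comes from \cite{GMRa}, although our definition and construction are different. The emulator then supplies reward functions whose maximizers visit unexplored states.

\begin{remark}
The degrees of our polynomials are large. We need the Rademacher complexity to decay as $n^{-1/2}$. Semidefinite relaxations, including the trace norm ball, are not covered in general.
\end{remark}

\subsection{Applications}\label{sec:apps}

Details for the following are in Appendix~\ref{app:examples}.

\paragraph{Other regularizers.} Theorem~\ref{thm:informal} applies to linear MDPs whose backups are bounded in any norm whose unit ball has a small LP approximation, with $R$ given by the usual Rademacher bound for that norm. For $\ell_1$, it needs only that each backup $\sum_xV(x)\mu(x)$ has small norm. The result of \cite{GMRa} needs the stronger bound on $\sum_x\|\mu(x)\|_1$.

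\paragraph{Selecting among classes.} Given $d$ LP relaxations, their convex hull is again one, and $R$ grows by a factor $O(\sqrt{\log 2d})$. So the learner may list whole function classes and pay only logarithmically for their number. Examples are the group Lasso, multiple kernel learning, and sparse additive models with components of bounded variation. For some of these a dictionary can be found by hand. The theorem does not need one to be known.

\paragraph{Block MDPs.} In a block MDP, a decoder maps states to $S$ latent states, and the reward and next-state law depend only on the latent state and the action. Supervised learning of the decoder class reduces to RL \cite[Section 1.3]{GMRa}. We obtain a converse for learners that are linear programs.

\begin{corollary}\label{cor:block}
Let $\mathcal C$ be a class of sets of states, of VC dimension $k\ge1$. Suppose that on any $n$ states, in time $(Dn)^{O(1)}$, one can write an extended formulation of the convex hull of the labelings induced by $\mathcal C$, and find and evaluate a set that realizes a given labeling. Then block MDPs whose decoder has all its preimages in $\mathcal C$ can be learned from $\poly(k,S,A,H,1/\epsilon,\log(D/\delta))$ episodes, in time polynomial in this number and $D$.
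\end{corollary}

Dynamic programs are a general source of such formulations \cite{MRC}.

\subsection{Additional related work}

\paragraph{Efficient exploration.} Polynomial-time algorithms for linear MDPs \cite{JYWJ}, and recently for linear Bellman complete MDPs \cite{LBC}, have sample complexity polynomial in the dimension. Results for kernels depend on the effective dimension \cite{YJW} or on Sobolev smoothness \cite{HS}. The general result of \cite{WSY} depends on the eluder dimension, which is $\Omega(d)$ already for the Lasso. Algorithms for low-rank MDPs \cite{MBFR,HLLY} are efficient relative to oracles over a class of representations.

\paragraph{Separations.} For reward-free exploration in block MDPs, the minimal oracle is regression on \emph{pairs} of states \cite{RF}. Our dictionary turns a search over pairs of functions into a short list of searches over one function. Theorem~\ref{thm:lbinformal} is modeled on the oracle separation in \cite{GMRb}, which concerns realizable regression. Our oracle optimizes exactly on arbitrary data.

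\paragraph{Extended formulations.} Theorem~\ref{thm:dict} combines the slack factorization of Yannakakis \cite{Yan} with the level-one inequality \cite{IMR}. Related estimates on nonnegative factors have been used to prove LP lower bounds \cite{CLRS,Faw}; we use them for an algorithm. Feldman, Guzm\'an and Vempala \cite{FGV} relate convex relaxations to statistical queries. For general bodies their tolerance depends polynomially on the dimension, which we cannot afford.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} gives definitions and Section~\ref{sec:overview} outlines the proof. Sections~\ref{sec:dict}, \ref{sec:emulator} and~\ref{sec:goals} construct dictionaries, emulators and goals. Section~\ref{sec:learning} proves the main theorem. Appendix~\ref{app:lb} proves the lower bound.

\section{Preliminaries}\label{sec:prelim}

\subsection{Episodic RL}

The state space $\MX$ is countable, the action set $\mathcal A$ has size $A$, and $\MZ=\MX\times\mathcal A$. Each episode starts from a fixed unknown distribution. At step $h\in[H]$, the pair $z_h=(x_h,a_h)$ yields a reward in $[0,1]$ with mean $r_h(z_h)$ and, if $h<H$, a state $x_{h+1}\sim P_h(\cdot\mid z_h)$. Let $d_h^\pi$ be the law of $z_h$ under a Markov policy $\pi$. The value of $\pi$ is $\sum_h d_h^\pi(r_h)$, where $\nu(f):=\sum_z\nu(z)f(z)$.

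Write $|\nu|$ for the total mass of a measure, and $\ex(\nu,\nu'):=\sum_z(\nu(z)-\nu'(z))_+$ for the \emph{excess} of $\nu$ over $\nu'$. The kernel
\[T_h((x',a')\mid z):=P_h(x'\mid z)/A\]
makes one transition and then picks a uniform action. Kernels act on functions as $T_hf$ and $P_hV$, and on measures as $\nu T_h$.

\subsection{LP relaxations}

For $S=(z_1,\dots,z_n)\in\MZ^n$, let $f_S=(f(z_i))_{i\le n}$. Throughout, $\sigma$ is a vector of independent uniform signs.

\begin{definition}\label{def:lp}
An \emph{LP relaxation of size $D\ge2$} consists of a class $\MF=-\MF$ of functions on $\MZ$ with
\begin{equation}\label{eq:rad}
\E_\sigma\sup_{f\in\MF}\sigma^\top f_S\le\sqrt n\qquad\text{for all $n$ and all $S\in\MZ^n$},
\end{equation}
and two deterministic procedures that run in time $(Dn)^{O(1)}$.
\begin{enumerate}
\item Given $S$, the first outputs rational $C,b,M$ such that $\{w:Cw\le b\}$ is nonempty and bounded, and $\MB_S:=\{Mw:Cw\le b\}\subset\RR^n$ satisfies $\MB_S=-\MB_S$.
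\item Given $S$ and $v\in\MB_S$, the second outputs an \emph{interpolant} $f\in\MF$ with $f_S=v$, which can be evaluated in time $(Dn)^{O(1)}$.
\end{enumerate}
A function $f$ is \emph{captured} if $f_S\in\MB_S$ for every $S$.
\end{definition}

Taking $n=1$ in \eqref{eq:rad} shows that $|f|\le1$ for all $f\in\MF$. The captured functions form a symmetric convex set. We may assume that they belong to $\MF$, since adding them does not affect \eqref{eq:rad}.

\begin{definition}\label{def:mdp}
For $R\ge1$, an MDP is \emph{$R$-bounded} if $r_h/R$ and $P_hV/R$ are captured for every step $h$ and every $V:\MX\to[-1,1]$.
\end{definition}

We fix such an MDP. Note that $T_hg/R$ is captured for every $g:\MZ\to[-1,1]$. Linear and convex quadratic programs are solved exactly, and other convex programs by the ellipsoid method \cite{GLS}. Running times hide polynomial factors in the bit length of the data.

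\subsection{Two consequences of the Rademacher bound}

The first follows from symmetrization, contraction and bounded differences \cite{LT,BM}.

\begin{fact}\label{fact:uc}
Let $(z_i,\omega_i)_{i\le n}$ be independent. Let each $\psi_i(\cdot,\omega)$ be $L$-Lipschitz and bounded by $L$ on $[-1,1]$. With probability $1-\delta$, for all $f\in\MF$, the average $\frac1n\sum_i\psi_i(f(z_i),\omega_i)$ is within $O(L\sqrt{\log(2/\delta)/n})$ of its mean.
\end{fact}

The second is a finite form of the Nikishin--Maurey factorization argument \cite[Chapter III.H]{Woj}. It gives an approximate version of the coverage conditions in \cite{XJ,XFB}.

\begin{lemma}\label{lem:envelope}
Let $T=T_h$.
\begin{enumerate}
\item For any distributions $\nu_1,\dots,\nu_t$ on $\MZ$, the pointwise maximum of the measures $\nu_sT$ has mass at most $R\sqrt t$.
\item For every $\eta>0$ there is a measure $\mu$, called an \emph{$\eta$-envelope}, with $|\mu|\le R^2/\eta$ and $\ex(T(\cdot\mid z),\mu)\le\eta$ for all $z$.
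\end{enumerate}
\end{lemma}

\begin{proof}
By Jensen's inequality, $\max_sp_s\le\E|\sum_s\sigma_sp_s|$ for any reals $p_s\ge0$. Summing over $\MZ$,
\[\big|\max_s\nu_sT\big|\le\E_\sigma\sup_{|g|\le1}\sum_s\sigma_s\nu_s(Tg)\le\E_{\sigma,\,z_s\sim\nu_s}\sup_{|g|\le1}\sum_s\sigma_sTg(z_s)\le R\sqrt t.\]
For the second claim, start from $\mu=0$. While some $z$ has excess above $\eta$, replace $\mu$ by $\max(\mu,T(\cdot\mid z))$. After $t$ steps, $\eta t\le|\mu|\le R\sqrt t$. So the process stops with $\sqrt t\le R/\eta$ and $|\mu|\le R^2/\eta$.
\end{proof}

\section{Technical overview}\label{sec:overview}

The algorithm keeps a list of policies. It looks for a \emph{goal}: a nonnegative function that is small under the current policies and has mean at least $\gamma$ under some other policy. It then finds such a policy by dynamic programming and adds it to the list. By Lemma~\ref{lem:envelope}, this can happen only $O(R^2/\gamma^2)$ times per step.

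\paragraph{Why optimization is not enough.} To find a goal, we must learn which functions of the next state depend on the current state and action. We see one next state $y_i$ for each input $z_i$. The evidence is therefore a correlation $\sum_if(z_i)f'(y_i)$ in which both $f$ and $f'$ are unknown. A convex solver finds either function given the other, but has nowhere to start. A dictionary gives polynomially many starting points, one of which works.

\paragraph{Avoiding the curse.} The accuracy we need depends on the length of the list, which depends on $\gamma$. So $\gamma$ must not depend on the accuracy. Greedy selection from the dictionary gives a low-rank model of the transitions, but its rank does grow with the accuracy. We therefore do not explore with this model. We convert it into a nonnegative matrix whose rows have a light envelope. The progress $\gamma$ depends only on the mass of the envelope, and the accuracy is a separate parameter.

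\section{Small linear programs have small dictionaries}\label{sec:dict}

\begin{theorem}\label{thm:dict}
Let $\MB=-\MB\subset\RR^n$ be the image under $M$ of a polytope $\{w:Cw\le b\}$ with $m$ inequalities, and let $W=\E_\sigma\max_{v\in\MB}\sigma^\top v$. In deterministic polynomial time one can compute $g_1,\dots,g_m\in\RR^n$ with
\[\MB\subseteq\conv\{0,g_1,\dots,g_m\},\qquad\|g_k\|_2\le6W\sqrt{\ln(1+2nm)}.\]
\end{theorem}

\begin{proof}
Assume $\MB\ne\{0\}$, and let $w$ range over the feasible polytope. Consider the slacks $s_k(w)=(b-Cw)_k\ge0$. Ignore those that vanish identically, and scale the others to have maximum $1$. It suffices to find vectors $\lambda_k\in\RR^n$ with
\begin{equation}\label{eq:rep}
Mw=\sum_k s_k(w)\lambda_k\quad\text{for all feasible }w
\end{equation}
and with small $\Gamma(\lambda):=\max_w\sum_ks_k(w)\|\lambda_k\|_2$. Indeed, $Mw$ is then a combination of the vectors $g_k=\Gamma(\lambda)\lambda_k/\|\lambda_k\|_2$ (with $g_k=0$ if $\lambda_k=0$), with nonnegative weights that sum to at most $1$.

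\paragraph{Existence.} Let $u(\sigma)=\max_{v\in\MB}\sigma^\top v$. By LP duality there are $a_k(\sigma)\ge0$ with
\begin{equation}\label{eq:dual}
u(\sigma)-\sigma^\top Mw=\sum_ka_k(\sigma)s_k(w)\quad\text{for all feasible }w.
\end{equation}
Each $v\in\MB$ has $\|v\|_\infty\le\E|\sigma^\top v|\le W$, so the left side is at most $2nW$. Choosing $w$ with $s_k(w)=1$ gives $a_k(\sigma)\le2nW$.

Multiply \eqref{eq:dual} by $\sigma$ and take expectations. Since $u$ is even, $\E[\sigma u(\sigma)]=0$. So \eqref{eq:rep} holds with $\lambda_k=-\E[\sigma a_k(\sigma)]$. Next put $p_k=\E a_k(\sigma)+W/m$. Taking expectations in \eqref{eq:dual} itself gives
\[\sum_kp_ks_k(w)\le W+W=2W.\]

The function $q_k=(a_k+W/m)/p_k$ is a probability density with respect to uniform $\sigma$, and it is at most $1+2nm$. Let $e=\E[\sigma q_k(\sigma)]=-\lambda_k/p_k$. By Jensen's inequality,
\[\exp(\|e\|_2^2)\le\E\big[q_k(\sigma)\exp(e^\top\sigma)\big]\le(1+2nm)\exp(\|e\|_2^2/2).\]
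Hence $\|\lambda_k\|_2\le p_k\sqrt{2\ln(1+2nm)}$, and $\Gamma(\lambda)\le W\sqrt{8\ln(1+2nm)}$.

\paragraph{Computation.} It is enough to impose \eqref{eq:rep} on an affine basis of the feasible polytope, so \eqref{eq:rep} is a linear system in $\lambda$. The function $\Gamma$ is convex and is evaluated by an LP. Its sublevel sets are bounded because $\|\lambda_k\|_2\le\Gamma(\lambda)$. The ellipsoid method therefore minimizes it to within a factor $2$. Since $2\sqrt8<6$, there is room to replace the norms by rational upper bounds.
\end{proof}

From now on we use the normalized inner product $\ip uv=\frac1n\sum_iu_iv_i$ on $\RR^n$, and its norm $\|\cdot\|$. By \eqref{eq:rad}, each $\MB_S$ has $W\le\sqrt n$. So it has a dictionary of $m=(Dn)^{O(1)}$ vectors with
\[\|g_k\|\le\kappa:=6\sqrt{\ln(1+2nm)}.\]

\section{Constructing an emulator}\label{sec:emulator}

Fix $T=T_h$ and a distribution $\nu$ on $\MZ$. We are given independent pairs $(z_i,y_i)_{i\le n}$ with $z_i\sim\nu$ and $y_i\sim T(\cdot\mid z_i)$. Write $Z=(z_i)_i$, $Y=(y_i)_i$ and $\MF_Y=\{f\in\MF:f_Y\in\MB_Y\}$.

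The phrase ``for large $n$'' means that $n$ exceeds a fixed polynomial in $R$, $\log(D/\delta)$ and the reciprocals of the accuracy parameters in the statement. Such a bound absorbs powers of $\kappa=O(\sqrt{\log Dn})$.

\begin{definition}\label{def:emulator}
A pair $(K,\hat\mu)\in\RR_{\ge0}^{n\times n}\times\RR^n_{\ge0}$ is an \emph{$(\eta,\varepsilon)$-emulator} if:
\begin{enumerate}
\item all row and column sums of $K$ are at most $2$;
\item $\sum_j\hat\mu_j\le2R^2/\eta$, and $\sum_j(K_{ij}-\hat\mu_j)_+\le2\eta$ for every $i$;
\item $\|Kf_Y-(Tf)_Z\|\le\varepsilon$ for every $f\in\MF_Y$.
\end{enumerate}
Let $\MK_\eta$ be the polytope of matrices $K$ that satisfy Items 1 and 2 for some $\hat\mu$.
\end{definition}

\begin{theorem}\label{thm:emulator}
Let $\eta,\varepsilon\in(0,1)$. For large $n$, with probability $1-\delta$, \texttt{Emulate} returns an $(\eta,\varepsilon)$-emulator in time $\poly(D,n)$.
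\end{theorem}

\begin{framed}
\noindent\textbf{Algorithm 1:} $\texttt{Emulate}(Z,Y,\eta,\varepsilon)$
\begin{enumerate}
\item Set $\alpha=\varepsilon^2/(16\kappa)$ and $\theta=\alpha^2/(9R)$. Compute dictionaries $(g_k)$ of $\MB_Z$ and $(g'_k)$ of $\MB_Y$.
\item Set $U=\{0\}$, and let $\Pi$ denote orthogonal projection onto $U$. While there are $k$ and $v\in\MB_Y$ with $\ip{(I-\Pi)g_k}{v}>2\theta$, replace $U$ by the span of $U$ and $g_k$.
\item Set $K=0$ and repeat the following, with $E=K-\Pi$.
\begin{enumerate}
\item For each $k$, find $v_k\in\MB_Y$ maximizing $\ip{Eg'_k}{Ev_k}$.
\item If $\|Ev_k\|\le3\alpha$ for all $k$, return $K$ and a vector $\hat\mu$ that witnesses $K\in\MK_\eta$.
\item Otherwise take $v=v_k$ with $\|Ev\|>3\alpha$. Replace $K$ by its Frobenius projection onto
\[\big\{K'\in\MK_\eta:\ \ip{Ev}{(K'-\Pi)v}\le\tfrac23\|Ev\|^2\big\}.\]
\end{enumerate}
\end{enumerate}
\end{framed}

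\subsection{A low-rank model}

Step 2 is a form of simultaneous orthogonal matching pursuit \cite{TGS}. It makes at most $n$ iterations, each of which solves $m$ LPs.

\begin{lemma}\label{lem:smoother}
For large $n$, with probability $1-\delta$, Step 2 ends with $\|\Pi f_Y-(Tf)_Z\|\le\alpha$ for all $f\in\MF_Y$.
\end{lemma}

\begin{proof}
Condition on $Z$, which determines $(g_k)$. Put $\eta_1=\theta/(2\kappa)$, $r=\lfloor R^2/\eta_1^3\rfloor$ and $\xi_f=f_Y-(Tf)_Z$.

\paragraph{Noise.} Let $\mathcal E$ be the set of unit vectors obtained by normalizing some nonzero $(I-\Pi')g_k$, where $\Pi'$ projects onto the span of at most $r$ dictionary vectors. Then $|\mathcal E|\le(m+1)^{r+1}$. For $e\in\mathcal E$, the coordinates with $|e_i|>n^{1/4}$ contribute at most $2n^{-1/4}$ to $|\ip e{\xi_f}|$. Apply Fact~\ref{fact:uc} to the other coordinates, and take a union bound over $\mathcal E$. For large $n$, with probability $1-\delta$,
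\begin{equation}\label{eq:noise}
|\ip e{\xi_f}|\le O\Big(n^{-1/4}\sqrt{\log(2|\mathcal E|/\delta)}\Big)\le\frac{\theta}{\kappa\sqrt r}\qquad\text{for all }e\in\mathcal E,\ f\in\MF.
\end{equation}

\paragraph{Number of iterations.} Suppose that $t\le r+1$ iterations have been made. They produce orthonormal vectors $e_1,\dots,e_t\in\mathcal E$ and functions $f_s\in\MF_Y$ with $\ip{e_s}{(f_s)_Y}>2\theta/\kappa$. By \eqref{eq:noise}, $\ip{e_s}{(Tf_s)_Z}\ge\theta/\kappa=2\eta_1$.

Let $\mu$ be an $\eta_1$-envelope. For $y$ in its support, define $c_y\in\RR^n$ by $c_y(i)=\min(T(y\mid z_i),\mu(y))$. This truncation changes each $Tf_s(z_i)$ by at most $\eta_1$, so $\sum_y|\ip{e_s}{c_y}|\ge\eta_1$. By the Cauchy--Schwarz and Bessel inequalities,
\[t\eta_1^2\le|\mu|\sum_{s\le t}\sum_y\frac{\ip{e_s}{c_y}^2}{\mu(y)}\le|\mu|\sum_y\frac{\|c_y\|^2}{\mu(y)}\le|\mu|\le\frac{R^2}{\eta_1}.\]
The third inequality uses $c_y(i)^2\le\mu(y)T(y\mid z_i)$. Thus $t\le r$, so the loop stops with $\dim U\le r$.

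\paragraph{Accuracy.} Fix $f\in\MF_Y$ and let $u=(Tf)_Z$. Then $u\in R\MB_Z\subseteq R\conv\{0,g_1,\dots,g_m\}$. The stopping rule and \eqref{eq:noise} give $\ip{(I-\Pi)g_k}u\le3\theta$ for every $k$. Hence
\[\|(I-\Pi)u\|^2=\ip{(I-\Pi)u}{u}\le3R\theta=\alpha^2/3.\]
Also $\|\Pi\xi_f\|^2=\sum_s\ip{e_s}{\xi_f}^2\le\theta^2$. So $\|\Pi f_Y-u\|\le\alpha/\sqrt3+\theta\le\alpha$.
\end{proof}

\subsection{Feasibility}

As in \cite{GMRa}, we show that an emulator exists by importance weighting.

\begin{lemma}\label{lem:feasible}
For large $n$, with probability $1-\delta$, some $K^\circ\in\MK_\eta$ satisfies $\|K^\circ f_Y-(Tf)_Z\|\le\alpha$ for all $f\in\MF$.
\end{lemma}

\begin{proof}
Let $\nu'=\nu T$, $L_0=(16R/\alpha^2)^2$ and $e(z)=\ex(T(\cdot\mid z),L_0\nu')\in[0,1]$. Take an $(R/\sqrt{L_0})$-envelope $\mu'$, and let $J=\{y:\mu'(y)>L_0\nu'(y)\}$. Then $e(z)\le R/\sqrt{L_0}+T(J\mid z)$, and $\nu'(J)\le|\mu'|/L_0\le R/\sqrt{L_0}$. Therefore $\nu(e)\le2R/\sqrt{L_0}=\alpha^2/8$.

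Let $\mu$ be an $\eta$-envelope, and define
\[K^\circ_{ij}=\frac1n\min\Big(\frac{T(y_j\mid z_i)}{\nu'(y_j)},L_0\Big),\qquad\hat\mu_j=\frac1n\min\Big(\frac{\mu(y_j)}{\nu'(y_j)},L_0\Big).\]
Given $z_i$, the points $y_j$ with $j\ne i$ are independent draws from $\nu'$. Given $y_j$, the points $z_i$ with $i\ne j$ are independent draws from $\nu$. A diagonal entry contributes at most $L_0/n$. So Hoeffding's inequality, Fact~\ref{fact:uc} and a union bound give the following with probability $1-\delta$, for all $i,j$ and all $f\in\MF$, with $\zeta=O(L_0\sqrt{\log(n/\delta)/n})$:
\begin{gather*}
\sum_{j'}K^\circ_{ij'}\le1+\zeta,\qquad\sum_{i'}K^\circ_{i'j}\le1+\zeta,\qquad\sum_{j'}\hat\mu_{j'}\le\frac{R^2}\eta+\zeta,\qquad\sum_{j'}(K^\circ_{ij'}-\hat\mu_{j'})_+\le\eta+\zeta,\\
|(K^\circ f_Y)_i-Tf(z_i)|\le e(z_i)+\zeta,\qquad\|e_Z\|^2\le\frac1n\sum_{i'}e(z_{i'})\le\frac{\alpha^2}8+\zeta.
\end{gather*}
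For large $n$ we have $\zeta\le\min(\eta,\alpha^2/8)$. The first line then gives $K^\circ\in\MK_\eta$, and the second bounds the error by $\alpha/2+\zeta\le\alpha$.
\end{proof}

\subsection{Putting it together}

\begin{proof}[Proof of Theorem~\ref{thm:emulator}]
Assume the conclusions of Lemmas~\ref{lem:smoother} and~\ref{lem:feasible}, each applied with $\delta/2$. Then $\|(K^\circ-\Pi)v\|\le2\alpha$ for every $v\in\MB_Y$. So $K^\circ$ lies in every set onto which Step 3(c) projects.

Suppose that this step moves $K$ to $K'$. Then $\ip{Ev}{(K-K')v}\ge\frac13\|Ev\|^2$, so $\|(K-K')v\|>\alpha$. Since $\|v\|\le1$, we get $\|K-K'\|_F>\alpha$. Each projection therefore lowers $\|K-K^\circ\|_F^2$ by more than $\alpha^2$. This quantity starts at no more than $4n$, so there are $O(n/\alpha^2)$ iterations. Each consists of $m$ LPs and one convex quadratic program.\footnote{To control bit lengths, round each iterate down to a grid of inverse-polynomial width. This preserves membership in $\MK_\eta$ and costs at most $\alpha^2/2$ of the decrease. If the iteration bound is exceeded or a projection is infeasible, the algorithm returns $(0,0)$.}

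At termination, $E$ has operator norm at most $3$, by Item 1 of Definition~\ref{def:emulator}. Every $v\in\MB_Y$ is a convex combination of $0$ and the $g'_k$, so
\[\|Ev\|^2\le\max\Big(0,\ \max_k\ip{Eg'_k}{Ev}\Big)\le\max_k\|Eg'_k\|\,\|Ev_k\|\le9\kappa\alpha.\]
By Lemma~\ref{lem:smoother}, Item 3 holds with error $3\sqrt{\kappa\alpha}+\alpha\le4\sqrt{\kappa\alpha}=\varepsilon$.
\end{proof}

\section{From an emulator to goals}\label{sec:goals}

We keep the setting of Section~\ref{sec:emulator}. Each row of the emulator proposes one goal.

\begin{framed}
\noindent\textbf{Algorithm 2:} $\texttt{Goals}(Z,Y,p,\tau,\Lambda)$
\begin{enumerate}
\item Set $\gamma=p^3/(4096R^2)$ and $(K,\hat\mu)=\texttt{Emulate}(Z,Y,p/32,\gamma/(2\Lambda))$. Let $\bar K_{ij}=\min(K_{ij},\hat\mu_j)$.
\item For each $i$, let $v^i$ maximize $(\bar Kv)_i$ over $\{v\in\MB_Y:\ v\ge0,\ \frac1n\sum_jv_j\le2\tau\}$. Let $f_i$ be its interpolant.
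\item Return the functions $G_i=\max(f_i,0)$ for $i\in[n]$.
\end{enumerate}
\end{framed}

The point of the next lemma is that $\gamma$ depends on neither $\tau$ nor $\Lambda$.

\begin{lemma}\label{lem:goals}
Let $p,\tau,1/\Lambda\in(0,1)$ be accuracy parameters. For large $n$, each of the following holds with probability $1-\delta$.
\begin{enumerate}
\item Every goal satisfies $\nu(TG_i)\le3\tau$.
\item Fix in advance a measure $\bar d\le\Lambda\nu$ with $|\bar d|\le1$, and a captured function $f^\star\ge0$ with $\nu(Tf^\star)\le\tau$ and $\bar d(Tf^\star)\ge p$. Then some goal satisfies $\bar d(TG_i)\ge\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $G_i$ has mean at most $2\tau$ on $Y$, so the first claim follows from Fact~\ref{fact:uc}.

For the second, put $q_i=\bar d(z_i)/\nu(z_i)\in[0,\Lambda]$ and $\xi_j=\frac1n\sum_iq_iK_{ij}$. By Theorem~\ref{thm:emulator}, Hoeffding's inequality and Fact~\ref{fact:uc}, the following hold together with probability $1-\delta$:
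\begin{itemize}
\item $(K,\hat\mu)$ is a $(p/32,\gamma/(2\Lambda))$-emulator;
\item $\frac1n\sum_iq_i\le2$, and $f^\star_Y$ is feasible in Step 2;
\item $|\ip q{(Tf)_Z}-\bar d(Tf)|\le\gamma/2$ for all $f\in\MF$ (here we use $Tf\in R\MF$).
\end{itemize}
Since $\|q\|\le\Lambda$, it follows that
\begin{equation}\label{eq:xi}
\Big|\sum_j\xi_jf(y_j)-\bar d(Tf)\Big|\le\gamma\qquad\text{for all }f\in\MF_Y.
\end{equation}

Let $c=p^2/(512R^2)$ and $J=\{j:\xi_j<c\hat\mu_j\}$. As $\sum_j\hat\mu_j\le64R^2/p$, we have $\sum_{j\in J}\xi_j\le p/8$. Each row of $K-\bar K$ sums to at most $p/16$. So \eqref{eq:xi} gives
\[\frac1n\sum_iq_i\Big[(\bar Kf^\star_Y)_i-\sum_{j\in J}K_{ij}\Big]\ge(p-\gamma)-\frac p8-\frac p8\ge\frac p2.\]
Hence the bracket is at least $p/4$ for some $i$. For this $i$ we have $(\bar Kv^i)_i\ge(\bar Kf^\star_Y)_i$ and $0\le v^i\le1$, so $\sum_{j\notin J}\bar K_{ij}v^i_j\ge p/4$. Outside $J$ we have $\xi_j\ge c\hat\mu_j\ge c\bar K_{ij}$. Therefore
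\[\sum_j\xi_jv^i_j\ge cp/4=2\gamma.\]
By \eqref{eq:xi} again, $\bar d(TG_i)\ge\bar d(Tf_i)\ge\gamma$.
\end{proof}

\section{Learning a near-optimal policy}\label{sec:learning}

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$. Suppose that an MDP is $R$-bounded with respect to a given LP relaxation of size $D$. With probability $1-\delta$, \texttt{ExploreLP} returns a policy whose value is within $\epsilon$ of optimal. It uses $\poly(R,A,H,1/\epsilon,\log(D/\delta))$ episodes and time $\poly(D,R,A,H,1/\epsilon,\log(1/\delta))$.
\end{theorem}

The parameters are chosen in the following order:
\[\eta_0=\frac{\epsilon}{4H^2},\quad p=\frac{\eta_0}{AR},\quad\gamma=\frac{p^3}{4096R^2},\quad N=1+\Big\lceil\frac{16HR^2}{\gamma^2}\Big\rceil,\quad L=\frac{12R^2}{\eta_0\gamma},\quad\Lambda=LAN.\]

\begin{framed}
\noindent\textbf{Algorithm 3:} $\texttt{ExploreLP}(\epsilon,\delta)$
\begin{enumerate}
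\item Initialize lists $\Psi_1,\dots,\Psi_H$, each containing the uniform policy.
\item Repeat for at most $N$ rounds, stopping after a round that adds no policy. In a round, for $h=2,\dots,H-1$:
\begin{enumerate}
\item Sample $n$ pairs $(z_{h-1},z_h)$, each under a uniformly random policy from $\Psi_h$. Run \texttt{Goals} on them with parameters $p$, $\tau=\gamma/(12|\Psi_h|)$ and $\Lambda$.
\item For each goal $G$, run \texttt{PSDP} (Lemma~\ref{lem:psdp}) to accuracy $\gamma/4$ on steps $1,\dots,h-1$. The only reward is $G(x_h,a_h)$ with $a_h$ uniform, credited to step $h-1$. Extend the resulting policy $\hat\pi$ by uniform actions.
\item Estimate each $d_h^{\hat\pi}(G)$ to within $\gamma/8$. If some estimate is at least $5\gamma/8$, add one such $\hat\pi$ to $\Psi_h,\dots,\Psi_H$ and end the round.
\end{enumerate}
\item Return the output of \texttt{PSDP} on the true rewards, with accuracy $\epsilon/2$.
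\end{enumerate}
\end{framed}

\subsection{Policy search against truncated dynamics}

For the current lists, let $\beta_h=\sum_{\pi\in\Psi_h}d_h^\pi$, and write $\beta_h(x)$ for its state marginal. The lists are nested, and every policy in $\Psi_h$ acts uniformly from step $h$ on. So
\begin{equation}\label{eq:beta}
\beta_h(x,a)=\beta_h(x)/A,\qquad\beta_hT_h\le\beta_{h+1}.
\end{equation}
In the spirit of \cite{KS,GMRa}, we compare against truncated dynamics. Define the sub-stochastic kernel
\[\bar P_h(x'\mid z)=\min\big(P_h(x'\mid z),\,L\beta_{h+1}(x')\big).\]
Let $\bar d_h^\pi\le d_h^\pi$ be the sub-probability law of $z_h$ under $\bar P$ and $\pi$, from the true initial distribution. By construction,
\begin{equation}\label{eq:dbar}
\bar d_h^\pi(x)\le L\beta_h(x),\qquad\bar d_h^\pi\le LA\beta_h,\qquad\bar d_{h+1}^\pi\le A\,\bar d_h^\pi T_h.
\end{equation}
We use Policy Search by Dynamic Programming \cite{BKNS}.

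\begin{lemma}[\texttt{PSDP}]\label{lem:psdp}
Consider rewards in $[0,1]$ at steps $1,\dots,k$, with means $r'_h$ such that each $r'_h/R$ is captured. Suppose that all lists have size at most $N$. From $\poly(R,A,H,L,N,1/\epsilon',\log(1/\delta))$ episodes and in polynomial time, one can find a policy $\hat\pi$ such that, with probability $1-\delta$,
\[\sum_{h\le k}d_h^{\hat\pi}(r'_h)\ge\sum_{h\le k}\bar d_h^\pi(r'_h)-\epsilon'\qquad\text{for all }\pi.\]
\end{lemma}

\begin{proof}
We choose $\hat\pi_k,\dots,\hat\pi_1$ in turn. Let $Q_h$ and $V_h$ be the action-value and value functions of $\hat\pi$. They lie in $[0,H]$, and $V_{k+1}=0$. Since $Q_h=r'_h+P_hV_{h+1}$, the function $Q_h/(2HR)$ is captured.

Draw a sample $S$ from $\beta_h/|\Psi_h|$, continuing each episode with $\hat\pi_{h+1},\dots,\hat\pi_k$. Fit the returns by least squares over $2HR\,\MB_S$, and interpolate to get $\hat Q_h\in2HR\,\MF$. Let $\hat\pi_h$ be greedy for $\hat Q_h$. The vector $(Q_h)_S$ is feasible, so Fact~\ref{fact:uc} bounds the mean squared error of $\hat Q_h$ by $O(H^2R^2\sqrt{\log(2H/\delta)/|S|})$, with probability $1-\delta/H$. A polynomial sample therefore gives $\beta_h(|\hat Q_h-Q_h|)\le\epsilon'/(2LAH)$.

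By greediness, $Q_h(x,a)-V_h(x)\le2\sum_{a'}|\hat Q_h-Q_h|(x,a')$. By \eqref{eq:beta} and \eqref{eq:dbar}, the right side integrates to at most $\epsilon'/H$ under $\bar d_h^\pi$. As $V_{h+1}\ge0$ and $\bar P_h\le P_h$,
\[\bar d_h^\pi(V_h)\ge\bar d_h^\pi(Q_h)-\epsilon'/H\ge\bar d_h^\pi(r'_h)+\bar d_{h+1}^\pi(V_{h+1})-\epsilon'/H.\]
Sum over $h$, and note that $\bar d_1^\pi(V_1)$ is the value of $\hat\pi$.
\end{proof}

The lemma applies in Step 2(b), where the only nonzero mean reward is $T_{h-1}G$.

\subsection{Analysis of the full algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an optimal policy $\pi^\star$. In a given round and for each $h<H$, take an $\eta_0$-envelope $\mu$ of $T_h$ and define
\[J_h=\{y:\mu(y)>L\beta_{h+1}(y)\},\qquad f_h^\star=T_h\mathbf 1_{J_h}/R.\]
The function $f_h^\star$ is captured and nonnegative. By \eqref{eq:beta},
\begin{equation}\label{eq:small}
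\beta_h(f^\star_h)\le\beta_{h+1}(J_h)\le|\mu|/L\le\gamma/12.
\end{equation}
The mass that $\bar P_h$ loses at $z$ is
\begin{equation}\label{eq:lost}
\ex\big(T_h(\cdot\mid z),L\beta_{h+1}\big)\le\eta_0+Rf_h^\star(z).
\end{equation}

In Step 2(a), the inputs have law $\nu=|\Psi_h|^{-1}\sum_{\pi\in\Psi_h}d_{h-1}^\pi$ and the kernel is $T_{h-1}$. We have $\nu T_{h-1}=\beta_h/|\Psi_h|$. Since $|\Psi_h|\le N$, \eqref{eq:dbar} gives $\bar d_{h-1}^{\pi^\star}\le\Lambda\nu$. Both $\bar d_{h-1}^{\pi^\star}$ and $f^\star_h$ are determined before the pairs are drawn. So Lemma~\ref{lem:goals} and \eqref{eq:small} show that, with high probability:
\begin{enumerate}
\item[(i)] every goal has $\beta_h(G)\le\gamma/4$;
\item[(ii)] if $\bar d_{h-1}^{\pi^\star}(T_{h-1}f^\star_h)\ge p$, then some goal has $\bar d_{h-1}^{\pi^\star}(T_{h-1}G)\ge\gamma$.
\end{enumerate}
Give each use of (i) and (ii) failure probability $\delta/(4NH)$, which determines $n$. Divide a further $\delta/2$ among the at most $2NHn+1$ calls to \texttt{PSDP} and value estimates. From now on assume that all of them succeed.

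\paragraph{The number of rounds.} A policy added at step $h$ has $d_h^{\hat\pi}(G)\ge\gamma/2$. By (i) and $0\le G\le1$, it has $\ex(d_h^{\hat\pi},\beta_h)\ge\gamma/4$. The measure $\beta_h$ dominates the step-$h$ law of each policy added earlier at this step. So if $t$ policies are added at step $h$, the pointwise maximum of their laws has mass at least $t\gamma/4$. These laws have the form $d_{h-1}^{\hat\pi}T_{h-1}$, so Lemma~\ref{lem:envelope} gives $t\le16R^2/\gamma^2$. Fewer than $N$ policies are added in all, and the last round adds none.

\paragraph{The last round.} Suppose that the premise of (ii) held in this round for some $2\le h<H$. By Lemma~\ref{lem:psdp}, some candidate would have $d_h^{\hat\pi}(G)\ge3\gamma/4$, and a policy would have been added. So the premise fails, and \eqref{eq:dbar} gives $\bar d_h^{\pi^\star}(f_h^\star)\le Ap$. The same bound holds for $h=1$, by \eqref{eq:small} and $\bar d_1^{\pi^\star}\le A\beta_1$.

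By \eqref{eq:lost}, the policy $\pi^\star$ loses mass at most $\eta_0+RAp=2\eta_0$ in each truncated transition. Hence
\[\sum_h\bar d_h^{\pi^\star}(r_h)\ge\sum_hd_h^{\pi^\star}(r_h)-2H^2\eta_0=\sum_hd_h^{\pi^\star}(r_h)-\epsilon/2.\]
By Lemma~\ref{lem:psdp}, the policy returned in Step 3 is $\epsilon$-optimal.

\paragraph{Complexity.} The numbers $1/p$, $1/\gamma$, $N$, $L$, $\Lambda$ and $1/\tau$ are $\poly(R,A,H,1/\epsilon)$. So $n$, and the number of episodes in each of the $O(NHn)$ calls, are $\poly(R,A,H,1/\epsilon,\log(D/\delta))$. Each call takes time polynomial in $D$ and its number of episodes.
\end{proof}

\appendix

\section{Details for the applications}\label{app:examples}

\paragraph{Norms.} Let $\phi:\MZ\to\RR^d$ be known features, and let $\mathbb B$ be the unit ball of a norm whose dual satisfies $\E\|\sum_{i\le n}\sigma_i\phi(z_i)\|_*\le t\sqrt n$ on every sample. Suppose that we have an extended formulation of a symmetric polytope $\mathbb P$ with $\frac12\mathbb B\subseteq\mathbb P\subseteq\mathbb B$. Then $\MF=\{w^\top\phi/t:w\in\mathbb P\}$ is an LP relaxation that captures itself. An MDP whose rewards and backups have weight vectors in $B\cdot\mathbb B$ is $\max(1,2Bt)$-bounded. For the $\ell_1$ norm with $\|\phi\|_\infty\le1$, one may take $t=\sqrt{2\ln2d}$.

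\paragraph{Kernels and bounded variation.} The unit ball of a reproducing kernel Hilbert space with $k(z,z)\le1$ satisfies \eqref{eq:rad} \cite{BM}. Its restriction to a sample is an ellipsoid. By \cite{BN}, a symmetric polytope with a polynomial-size formulation lies between this ellipsoid and its half. The minimum-norm interpolant completes the relaxation, which captures all functions of norm at most $1/2$. Bounded functions of one real feature with bounded total variation are described on a sorted sample by $O(n)$ inequalities. They satisfy \eqref{eq:rad} after scaling by a constant.

\paragraph{Convex hulls.} Given $d$ relaxations, the convex hull of their polytopes has a formulation of polynomial size \cite{Bal}. To interpolate, write a point as a convex combination and interpolate each part. For each class, $\sup_f\sigma^\top f_S$ has mean at most $\sqrt n$. By bounded differences it is sub-Gaussian with variance proxy $n$. So the hull satisfies \eqref{eq:rad} after division by $1+\sqrt{2\ln d}$.

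\begin{proof}[Proof of Corollary~\ref{cor:block}]
For each action $b$, take the symmetric convex hull of the functions $\mathbf 1[x\in C,\,a=b]$ with $C\in\mathcal C$. By the standard bound for VC classes, it satisfies \eqref{eq:rad} after division by $O(\sqrt k)$. Its formulation comes from the given one and \cite{Bal}. To interpolate, decompose a point into vertices \cite{GLS} and realize each. Now take the convex hull over $b$. Every mean reward and backup is a combination of $SA$ such indicators with coefficients in $[-1,1]$. So Theorem~\ref{thm:main} applies with $R=O(SA\sqrt{k\log2A})$.
\end{proof}

\section{A lower bound for optimization oracles}\label{app:lb}

Consider a finite family of features, accessed by two kinds of calls. An \emph{evaluation} call returns the value of a named feature at a point. An \emph{optimization} call takes any weights $w:\MZ\to\RR$ and names a feature $\phi$ maximizing $|\sum_zw(z)\phi(z)|$, breaking ties by a fixed order. These calls give exact linear optimization over the symmetric convex hull of the features. By \cite{GLS}, they suffice for convex regression over the hull on arbitrary data.

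\begin{theorem}\label{thm:lb}
For all $H,d\ge2$ there is a distribution over families of $Hd+1$ Boolean features and two-action MDPs of horizon $H$ with the following properties. The optimal value is $1$. Every mean reward, and every backup of a function bounded by $1$, is a combination of two features with $\ell_1$ norm at most $3$. Any algorithm that uses at most $2^{H/2}$ episodes and $q$ calls receives a nonzero reward with probability at most $Hq/d+3\cdot2^{-H/2}$.
\end{theorem}

For $d=2^H$ the hull has $R=O(\sqrt H)$. Running the output policy for one more episode, and counting its calls, gives Theorem~\ref{thm:lbinformal}.

\begin{proof}
Let $\MX=[H]\times\MU$ with $|\MU|=4^H$, and let $\mathcal A=\{0,1\}$. For each $h$, fix $c_h:\MU\to\{0,1,\bot\}$ that takes each of the values $0$ and $1$ on a $2^{-h}$ fraction of $\MU$. Draw independent uniform permutations $\omega_{h,j}$ of $\MU$ for $h\in[H]$ and $j\in[d]$. The features are the constant $1$ and
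\[\phi_{h,j}((h',x),a)=\mathbf 1[h'=h,\ c_h(\omega_{h,j}(x))=a].\]

Draw independent uniform \emph{planted} indices $j_1,\dots,j_H$. The MDP has hidden values $u_h\in\MU$ and displays $(h,x_h)$, where $x_h=\omega_{h,j_h}^{-1}(u_h)$. The value $u_1$ is uniform. If $a_h=c_h(u_h)$, then $u_{h+1}$ is uniform on $\{c_{h+1}\ne\bot\}$. Otherwise it is uniform on $\{c_{h+1}=\bot\}$. States with the wrong step index follow the second rule. The only reward is $\phi_{H,j_H}$, at step $H$. Playing $a_h=c_h(u_h)$ earns reward $1$. Each backup has the form $b_0+(b_1-b_0)\phi_{h,j_h}$ with $|b_0|,|b_1|\le1$.

The \emph{censored} oracle leaves the planted features out of every maximization and evaluates them as $0$. In a run with this oracle, let $B_h$ be the event that some call would name $\phi_{h,j_h}$ if that feature alone were restored. If no $B_h$ occurs, the censored and true oracles produce the same run. Assume that the algorithm plays exactly $t\le2^{H/2}$ complete episodes.

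\paragraph{The null environment.} Suppose that all $x_h$ are independent and uniform, and that all rewards are $0$. With the true oracle, the run is independent of the planted indices. So it names a planted feature with probability at most $q/d$. The censored run agrees with it until the first such call. Hence $\Pr[B_h]\le q/d$ in the censored null run.

\paragraph{A hybrid.} Perform the censored null run, which does not use the planted permutations. Afterwards, generate hidden values for each episode from the actions taken. For each $h$, if the $t$ values of $x_h$ are distinct and so are the $t$ values of $u_h$, draw $\omega_{h,j_h}$ uniformly subject to mapping each $x_h$ to its $u_h$. Otherwise draw it uniformly.

Condition on the run, including the planted indices and all other permutations. If $u_h$ is uniform, then $a_h=c_h(u_h)$ with probability $2^{-h}$, which is the density of $\{c_{h+1}\ne\bot\}$. By induction, for each fixed $h$, the $t$ values of $u_h$ are independent and uniform. So each $\omega_{h,j_h}$, taken alone, is uniform and independent of the run. The event $B_h$ involves no other planted permutation, so $\Pr[B_h]\le q/d$ in the hybrid too.

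Let $F$ be the event that two episodes share some $x_h$ or some $u_h$, or that some episode has $a_H=c_H(u_H)$. In the hybrid,
\[\Pr[F]\le Ht^24^{-H}+t2^{-H}\le3\cdot2^{-H/2}.\]

\paragraph{Comparison.} Fix an outcome of the hybrid outside $F$, consisting of the run, the hidden values and the permutations. Its probability in the hybrid and its probability in the real MDP with the censored oracle differ by one factor for each $h$. In the hybrid this factor is $|\MU|^{-t}/(|\MU|-t)!$. In the real MDP it is $1/|\MU|!$, which is at least as large. So in the real MDP, with probability at least $1-Hq/d-3\cdot2^{-H/2}$, neither $F$ nor any $B_h$ occurs. On this event the true oracle produces the same run, and no reward is received.
\end{proof}

\end{document}
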